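\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{A sharp limit for convex edge losses in location recovery\\ from randomly corrupted directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The ShapeFit program of Hand, Lee and Voroninski recovers points from corrupted pairwise directions by summing a convex loss over the observed pairs. We determine how much can be gained by changing the loss. Take $n$ Gaussian points in a fixed dimension $d\ge2$, observe each pair with probability $p$, where $np/\log n\to\infty$, and replace each observation by a uniformly random direction with probability $q$, bounded away from $0$. For an explicit function $\Gamma_d$, we prove that if $np(1-q)^4\le(1-\eps)\Gamma_d(q)\log^2n$, then with high probability one can move at most four points so that \emph{every} orthogonally invariant convex loss, summed over the edges, rates the wrong configuration at least as well as the true one. No program whose objective and constraints are such sums then recovers the points exactly, even if it is designed with knowledge of the answer. With $1+\eps$ and the reverse inequality, ShapeFit is exact. It is therefore optimal in this class, including the leading constant. For the same points and graphs, we also show that $O(np/\sqrt{\log n})$ adversarial corruptions at a single point defeat the whole class. Hence no such program removes the logarithmic loss from the three-dimensional theorem of Hand, Lee and Voroninski.
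\end{abstract}

\section{Introduction}

Suppose that $T=(t_1,\dots,t_n)$ is an unknown configuration in $\R^d$, and that each edge of a graph $G=([n],E)$ carries a unit vector $v_{ij}=-v_{ji}$. On a set $E_g$ of good edges,
\[
v_{ij}=\frac{t_i-t_j}{\|t_i-t_j\|},
\]
while on the remaining set $E_b$ the vectors are corrupted. The partition is hidden, and the goal is to find $T$ up to translation and positive scaling. For $d=3$, this is the step of Structure from Motion in which the cameras are positioned once their orientations are known.

Hand, Lee and Voroninski \cite{HLV} introduced the convex program ShapeFit for this task. They analyzed it for Gaussian locations and $G\sim G(n,p)$, against an adversary who corrupts at most $\gamma n$ edges at each vertex. For sufficiently dense graphs they allow $\gamma$ of order $p^4$ in high dimension, and of order $p^5/\log^3n$ in $\R^3$. Their simulations use random corruptions, and there the tolerated fraction grows with $n$.

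Another convex program, the least unsquared deviations (LUD) method of \"Ozye\c{s}il and Singer \cite{OS}, uses a different loss. Lerman, Shi and Zhang \cite{LSZ} proved that it tolerates $\gamma$ of order $p^{7/3}/\log^{9/2}n$ in $\R^3$. In the noiseless experiments of Goldstein et al.\ \cite{GHLVS}, however, ShapeFit is exact over a wider range of random corruption rates. Later work has turned to tests on triangles \cite{SL,LSL,CWS}. In particular, Li, Shi and Lerman \cite{LSL} separate good from bad edges for $\gamma$ of order $p/\sqrt{\log n}$.

These guarantees are sufficient conditions for particular methods. They leave open whether a better convex loss, or a better constraint against collapse, could do much more. The best convex loss has been studied in high-dimensional regression \cite{BBEY,TPT}, but we know of no earlier lower bound for a class of losses in location recovery.

We prove such a bound by constructing one wrong configuration that is at least as good as the truth for all convex losses at once. For Gaussian locations and random corruptions, at any rate bounded away from zero, the construction works up to the very threshold at which ShapeFit becomes exact.

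\subsection{Problem formulation}

Throughout, $d\ge2$ is fixed, the $t_i$ are i.i.d.\ $\mathcal N(0,I_d)$, and $G\sim G(n,p)$ is independent of them. In the \emph{random model}, each edge is independently bad with probability $q$, and the bad directions are independent and uniform on $\Sph$. This is the noiseless model simulated in \cite[Section 4]{HLV}. Both $p$ and $q$ may depend on $n$. With $P_{v^\perp}$ the projector onto $v^\perp$, ShapeFit is
\begin{equation}\label{shapefit}
\min_X\ R(X):=\sum_{ij\in E}\|P_{v_{ij}^\perp}(x_i-x_j)\|
\quad\text{s.t.}\quad
L(X):=\sum_{ij\in E}\ip{x_i-x_j}{v_{ij}}=1,\quad \sum_ix_i=0 .
\end{equation}

\begin{definition}
A \emph{convex loss} is a function $f:\R^d\times\Sph\to\R\cup\{+\infty\}$ that is convex and lower semicontinuous in its first argument and satisfies $f(Ox,Ov)=f(x,v)$ for all orthogonal $O$. Put
\[
\Phi_f(X)=\sum_{ij\in E}f(x_i-x_j,v_{ij}).
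\]
A configuration $X$ \emph{dominates} $T$ if $\Phi_f(X)\le\Phi_f(T)$ for every convex loss $f$.
\end{definition}

By an \emph{edge-loss program} we mean the minimization of one $\Phi_f$ subject to $\sum_ix_i=0$ and to upper bounds on any number of other such sums. ShapeFit is an example, since both $\pm\ip xv$ are convex losses. So is LUD, with $f(x,v)=\min_{s\ge1}\|x-sv\|$, and so is its least squares version. Indicator functions give constraints that hold edge by edge, such as $\|P_{v^\perp}x\|\le c\ip xv$.

Suppose that $X$ dominates $T$ and has a different shape. For $c>0$, the function $f(c\,\cdot,\cdot)$ is a convex loss whenever $f$ is. So if the centered copy of $cT$ solves an edge-loss program, then the centered copy of $cX$ solves it too. Thus \emph{no} edge-loss program has the true shape as its unique solution, however it was chosen.

The same loss must be used on every edge. The class does not include edge-dependent weights, prior removal of edges, or semidefinite lifts. Our results concern exact recovery and do not bound the error of approximate recovery.

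\subsection{Main results}

Let $\chi$ be the mean norm of a standard Gaussian vector in $\R^{d-1}$. Let $\kappa=\E\|P_{v^\perp}e_1\|$ for $v$ uniform on $\Sph$. Define
\[
\Gamma_d(q)=\frac1{\chi^2}\Bigl[\frac{d-1}{d}\,q(1-q)^2+\kappa^2q^2\Bigl(1-q+\frac qd\Bigr)\Bigr].
\]
In three dimensions, $\Gamma_3(q)=\frac{4}{3\pi}q(1-q)^2+\frac{\pi}{24}q^2(3-2q)$. Our main result is the following lower bound.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$ and $q_0,\eps\in(0,1)$. In the random model, suppose that $np/\log n\to\infty$, $q\ge q_0$, and
\[
np(1-q)^4\le(1-\eps)\,\Gamma_d(q)\log^2n .
\]
Then, with probability tending to $1$, $T$ is dominated by a configuration that differs from it in at least one and at most four points. On the same event, any finite convex loss $f$ for which $T$ minimizes $\Phi_f$ is constant on $\{\|x\|\le\sqrt{\log n}\}$.
\end{theorem}

The last sentence shows that the failure is more than a tie. Applied to the Lagrangian of \eqref{shapefit}, for example, it says that the true shape is not a minimizer at all. The next result shows that Theorem \ref{thm:lower} is sharp.

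\begin{theorem}\label{thm:upper}
Fix $d\ge2$ and $q_0,\eps\in(0,1)$. In the random model, suppose that $q\ge q_0$ and
\[
np(1-q)^4\ge(1+\eps)\,\Gamma_d(q)\log^2n .
\]
Then, with probability tending to $1$, ShapeFit has a unique minimizer, and it equals $T$ up to translation and positive scaling.
\end{theorem}

In particular, for $d=3$ and $np/\log^2n\to\infty$, the fraction of good observations needed by the best edge-loss program is
\[
(1+o(1))\Bigl(\frac{\pi\log^2n}{24\,np}\Bigr)^{1/4}.
\]
On dense graphs this is far from what other methods need. For $d\ge3$, the three directions on a triangle are almost surely linearly dependent exactly when all three edges are good. If $np^2(1-q)^2\ge3\log n$, a union bound shows that every good edge lies in a good triangle with probability tending to $1$. This familiar test (compare \cite{SL,CWS}) then identifies $E_b$. For constant $p$, it needs a good fraction $n^{-1/2+o(1)}$, while every edge-loss program needs $n^{-1/4+o(1)}$.

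Our last result concerns the adversarial model of \cite{HLV}.

\begin{theorem}\label{thm:adv}
For each $d\ge2$ there is a constant $C_d$ with the following property. Let $T$ be Gaussian and $G\sim G(n,p)$, with $np/\log n\to\infty$. With probability tending to $1$, one can corrupt at most $C_d\,np/\sqrt{\log n}$ edges, all at one vertex, so that $T$ is dominated by a configuration that differs from it in one or two points.
\end{theorem}

So the factor $\log^3n$ in \cite[Theorem 2]{HLV} cannot be replaced by $o(\sqrt{\log n})$ for any edge-loss program. We do not determine the best constant $C_d$.

\subsection{Intuition}

Seen from a point at a large distance $r$ from the origin, most other points lie in nearly the same direction. Its good edges therefore resist a radial move only weakly, with a force of order $(1-q)np/r$. The bad edges pull the point inward, and the program must cancel this pull by rewarding $\ip{x_i-x_j}{v_{ij}}$. Only the good edges contribute to the mean of this reward, so its weight must be of order $1/(1-q)$. The bad edges then add noise of order $\sqrt{np}/(1-q)$. Among $n$ points, the product of $r$ and the standardized noise reaches $\log n$. Comparing the two forces gives $np(1-q)^4\asymp\log^2n$.

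A general loss might try to treat long edges differently. Two of our four moves exclude this, by forcing the loss to be nearly homogeneous at the scale $\sqrt{\log n}$. Among homogeneous losses, ShapeFit has the least noise for a given resistance. Moreover, the fluctuation that is worst for ShapeFit is at least as harmful to every other homogeneous loss. The other two moves use points with exactly this fluctuation, one of each sign.

\subsection{Organization of the paper}

Theorems \ref{thm:lower}, \ref{thm:upper} and \ref{thm:adv} are proved in Sections \ref{sec:lower}, \ref{sec:upper} and \ref{sec:adv}, respectively. Section \ref{sec:upper} can be read independently of the other two.

\subsection{Notation}

We write $\hat x=x/\|x\|$ and often use $\|\hat x-\hat y\|\le2\|x-y\|/\|x\|$. Put $t_{ij}=t_i-t_j$, $r_i=\|t_i\|$ and $u_i=\hat t_i$, and write $j\sim i$ if $ij\in E$. A vertex $i$ is \emph{at radius} $s$ if $s\le r_i\le s+1$. Set
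\[
N=(n-1)p,\quad \ell=\sqrt{\log n},\quad \alpha=1-q,\quad \tau=\frac{\ell}{\sqrt N},\quad
\rho=\sqrt{2\log N}+\frac{\ell}{100},\quad \Lambda(s)=e^{0.3s^2}.
\]
Under our hypotheses $\tau\to0$ and $\rho\le1.43\ell$. The letter $t$ denotes a standard Gaussian vector. Note that $\Lambda(\|t\|)$ times any power of $\|t\|$ is integrable.

For a unit vector $u$, let $m(r)=\E\|ru-t\|$. As $r\to\infty$,
\begin{equation}\label{m}
m'(r)=\E\ip{u}{\widehat{ru-t}}\to1,\qquad
m''(r)=\E\frac{\|P_{u^\perp}t\|^2}{\|ru-t\|^3}=O(r^{-3}).
\end{equation}
For the last estimate, on $\|t\|>r/2$ bound the integrand by the locally integrable function $\|ru-t\|^{-1}$.

Let $\nu$ be the law on $[0,\pi]$ of the angle between a fixed vector and a uniform one. It is symmetric about $\pi/2$, with $\int\sin d\nu=\kappa$ and $\int\cos^2d\nu=1/d$. Given $T$ and $G$, the angles $\theta_{ij}$ between $t_{ij}$ and $v_{ij}$ are i.i.d.\ with law $\mu=\alpha\delta_0+q\nu$. Define
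\[
\sigma=\chi\sqrt{\Gamma_d(q)},\qquad
\xi(\theta)=\frac{\alpha\sin\theta-\kappa q\cos\theta}{\sigma},\qquad
c_\xi=-\int\xi\cos d\mu=\frac{\kappa q(\alpha+q/d)}{\sigma}.
\]
Then $\int\xi\,d\mu=0$ and $\int\xi^2d\mu=1$. For $q\ge q_0$, the function $\xi$ is uniformly bounded, and $\sigma$ and $c_\xi$ lie between positive constants. Finally, $\omega_\theta=(\cos\theta,\sin\theta)$.

Positive constants $c,C$ depend only on $d,q_0,\eps$, and $n$ is large. ``With high probability'' means with probability tending to $1$. We use the inequalities of Chernoff and Bernstein, and symmetrization, in their standard forms \cite{BLM}.

\section{Proof of the lower bound for random corruptions}\label{sec:lower}

We first give deterministic conditions on four vertices under which $T$ is dominated, and then show that such vertices exist. The deterministic part rests on three facts:
\begin{itemize}
\item If no loss strictly prefers $T$ to each of several moves, then a mixture of the moves dominates $T$ (Lemma \ref{lem:mix}).
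\item ShapeFit is extremal among homogeneous losses (Lemma \ref{lem:extremal}).
\item The Gaussian average of a convex function of distance cannot rise and then fall along a ray (Lemma \ref{lem:smooth}).
\end{itemize}

\subsection{Deterministic obstruction theorem}

By invariance, a finite convex loss has the form $\phi(\ip xv,\|P_{v^\perp}x\|)$, where the \emph{profile} $\phi:\R^2\to\R$ is convex and even in its second argument. The loss has the same Lipschitz constant on a centered ball as $\phi$ has on the centered disc of that radius.

Call a finite convex loss \emph{reduced} if it is nonnegative and vanishes at $x=0$. By evenness, a profile has a subgradient of the form $(-\lambda,0)$ at the origin. So every finite convex loss can be written as
\begin{equation}\label{decomp}
f(x,v)=\mathrm{const}+g(x,v)-\lambda\ip xv,\qquad g\text{ reduced}.
\end{equation}
We fix one such decomposition for each $f$. A reduced loss is \emph{tame} if it is $\Lambda(s)$-Lipschitz on the ball of radius $\ell+s$ for every $s\ge0$.

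For a vertex $i$, put
\[
F_i(r)=\sum_{j\sim i}g(ru_i-t_j,v_{ij}),\qquad Z_i=\sum_{j\sim i}\ip{u_i}{v_{ij}}.
\]
Moving $t_i$ to $r_i'u_i$ changes $\Phi_f$ by
\begin{equation}\label{D}
D_i(f)=F_i(r_i')-F_i(r_i)-\lambda(r_i'-r_i)Z_i .
\end{equation}
For $z\in\R$, we compare $F_i$ with
\[
\bar F_i^z(r)=N\,\E\bigl[(1+z\tau\xi(\theta))\,g(ru_i-t,v)\bigr].
\]
In this expectation $t_i$ is fixed and $t$ is Gaussian. The vector $v$ equals $\widehat{t_i-t}$ with probability $\alpha$ and is uniform otherwise, and $\theta$ is the angle between $t_i-t$ and $v$.

\begin{definition}\label{def:vertices}
Let $C_0$ be a sufficiently large constant depending only on $d$.
\begin{itemize}
\item[(i)] A vertex $i$ is \emph{ordinary} if its degree lies in $[N/2,2N]$, all its neighbors have $r_j\le\rho$, and $\sum_{j\sim i}r_j\Lambda(r_j)\le C_0N$.
\item[(ii)] An ordinary vertex $i$ is a \emph{sentinel} if every reduced $g$ is $C_0\beta\Lambda(s)$-Lipschitz on the ball of radius $\ell+s$ for all $0\le s\le\rho$, where
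\[
\beta=\frac1{qN\ell}\sum_{j:\,ij\in E_b}g(t_{ij},v_{ij}).
\]
\item[(iii)] For $r,r'\in[0,\ell]$, an ordinary vertex $i$ is \emph{$z$-tilted on $(r,r')$} if
\begin{equation}\label{Z}
\bigl|Z_i-N(\alpha-z\tau c_\xi)m'(r_i)\bigr|\le\sqrt{\ell N}
\end{equation}
and, for every tame $g$,
\begin{equation}\label{ulln}
\bigl|F_i(r')-F_i(r)-\bar F^z_i(r')+\bar F^z_i(r)\bigr|\le(N|r'-r|)^{2/3}\ell^{1/3}\log\ell .
\end{equation}
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:det}
Let $p,q$ satisfy the hypotheses of Theorem \ref{thm:lower}. Put
\[
\delta=\eps/8,\qquad \lambda_n=\max\{1,N^{1/4}/\ell\},\qquad \Delta=\delta\ell/(3\lambda_n).
\]
Suppose that there are vertices $h,o,a,b$, with target radii $r_i'$, as follows:
\begin{enumerate}
\item $h$ is a sentinel at radius $1.4\ell$, is $(-0.1)$-tilted on $(0,\ell)$, and has $r_h'=0$;
\item $o$ is at radius $\sqrt\ell$, is $0$-tilted on $(0,\ell/2)$, and has $r_o'=\ell/2$;
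\item $a$ is at radius $(1-\delta)\ell$ and is $1$-tilted on $(r_a,r_a')$, where $r_a'=r_a-\Delta$;
\item $b$ is at radius $(1-2\delta)\ell$ and is $(-1)$-tilted on $(r_b,r_b')$, where $r_b'=r_b+\Delta$.
\end{enumerate}
If $n$ is large, then every finite convex loss with $D_i(f)\ge0$ for all four vertices has $\lambda=\beta=0$, where $\beta$ is computed at $h$.
\end{theorem}

\subsection{A mixture of moves dominates the truth}

The next lemma is a finite version of the duality behind the convex order of measures \cite{St}.

\begin{lemma}\label{lem:mix}
Let $I$ be a set of vertices with targets $r_i'\in[0,\ell]$, $r_i'\ne r_i$, and let $h\in I$ be a sentinel. Suppose that every finite convex loss with $D_i(f)\ge0$ for all $i\in I$ has $\lambda=\beta=0$. Then $T$ is dominated by some $X\ne T$ that agrees with $T$ outside $I$. Moreover, if $T$ minimizes $\Phi_f$ for a finite convex loss $f$, then $f$ is constant on $\{\|x\|\le\ell\}$.
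\end{lemma}

\begin{proof}
If $\lambda=\beta=0$, then $g$ vanishes on the ball of radius $\ell+\rho$. This proves the last claim, and it gives $D_h(f)=-F_h(r_h)\le0$. Hence no finite loss has $D_i(f)>0$ for all $i\in I$.

The vectors $(D_i(f))_{i\in I}$ therefore form a convex cone that misses the open positive orthant. By separation, there is a probability vector $(\pi_i)_{i\in I}$ with $\sum_i\pi_iD_i(f)\le0$ for all finite $f$. Let $X$ be the $\pi$-average of the configurations obtained by making one move each. Then $X\ne T$, and convexity gives $\Phi_f(X)\le\Phi_f(T)$.

Any other convex loss that is not identically $+\infty$ is the increasing limit, as $M\to\infty$, of the losses $\inf_y\{f(y,v)+M\|x-y\|\}$. These are finite for large $M$, and the inequality passes to the limit.
\end{proof}

\subsection{Homogeneous losses and Gaussian averages}

In the next lemma, $k$ measures how strongly a good edge resists rotation. Equality holds for the profile $|y_2|$ of ShapeFit.

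\begin{lemma}\label{lem:extremal}
Let $q\in(0,1]$. Let $\psi\ge0$ be a positively homogeneous profile, and put
\[
H(\theta)=\psi(\omega_\theta),\qquad M=\int H\,d\mu,\qquad k=\psi'(e_1;e_2),
\]
where $\psi'$ denotes the one-sided directional derivative. Then
\[
\int\xi\,(\alpha H-M\cos)\,d\mu\ge\sigma k,
\]
and the left side is positive unless $\psi=0$.
\end{lemma}

\begin{proof}
Let $K=H-H(0)\cos$. We have $k\ge0$ by evenness. The vector $(H(0),k)$ is a subgradient of $\psi$ at $e_1$, so $K\ge k\sin$ on $[0,\pi]$.

For $\theta\le\pi/2$ we have $\omega_\theta=\omega_{\pi-\theta}+2\cos\theta\,e_1$. Subadditivity of $\psi$ gives $K(\theta)\le K(\pi-\theta)$, and so $\int K\cos d\nu\le0$.

Put $\bar K=\int K\,d\nu=\int H\,d\nu$. Then $M=\alpha H(0)+q\bar K$, and $\alpha H-M\cos=\alpha K-q\bar K\cos$. Using $K(0)=0$ and $\int\sin\cos d\mu=0$, we obtain
\[
\sigma\int\xi\,(\alpha H-M\cos)\,d\mu
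=\alpha^2q\int K\sin d\nu-\alpha\kappa q^2\int K\cos d\nu+\kappa q^2\Bigl(\alpha+\frac qd\Bigr)\bar K .
\]
The three terms are at least $k\alpha^2q\frac{d-1}d$, $0$ and $k\kappa^2q^2(\alpha+\frac qd)$, respectively. These bounds add up to $k\sigma^2$. If $\psi\neq0$, then $\bar K>0$ and the third term is positive.
\end{proof}

The following is an instance of the variation-diminishing property of totally positive kernels \cite{Ka}. We include the proof.

\begin{lemma}\label{lem:smooth}
Let $w$ be convex and Lipschitz on $[0,\infty)$, and let $W(r)=\E\,w(\|re_1-t\|)$. If $0<r<r'$ and $W'(r)>0$, then $W'(r')\ge0$.
\end{lemma}

\begin{proof}
Differentiating under the expectation and passing to polar coordinates gives
\[
W'(r)=c\,e^{-r^2/2}\int_0^\infty w'(y)\,I(ry)\,y^{d-1}e^{-y^2/2}\,dy,
\qquad I(s)=\int\cos\theta\;e^{s\cos\theta}\,d\nu(\theta).
\]
The power series of $I$ has nonnegative coefficients. Hence $I>0$ on $(0,\infty)$, and $\log I(e^s)$ is convex by H\"older's inequality. It follows that $I(r'y)/I(ry)$ is nondecreasing in $y$.

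If $w'\ge0$ everywhere, there is nothing to prove. Otherwise, since $W'(r)>0$, the nondecreasing function $w'$ changes sign at some $y_0>0$. With $A=I(r'y_0)/I(ry_0)$, we have $w'(y)I(r'y)\ge A\,w'(y)I(ry)$ for almost every $y$. Integrating proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:det}}

We use the following fact \cite[Theorem 24.5]{Ro}. If finite convex functions $\psi_n$ converge pointwise to $\psi$ on an open convex set, and $y_n\to y$ in that set, then for each direction $e$,
\begin{equation}\label{usc}
\limsup_n\psi_n'(y_n;e)\le\psi'(y;e).
\end{equation}

Suppose that the theorem fails for infinitely many $n$, and choose a counterexample for each of them. All limits are taken along this sequence. The hypothesis on $p$ and $q$ gives
\begin{equation}\label{hyp}
\chi\alpha^2\sqrt N\le\sqrt{1-\eps}\;\sigma\ell^2 .
\end{equation}
In particular $\lambda_n\alpha\le C$. Also $\lambda_n\tau=\max\{\tau,N^{-1/4}\}\to0$.

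\medskip\noindent\textbf{Step 1.} \emph{The loss has controlled growth.}
Since $h$ is a sentinel, $F_h(0)\le C_0^2\beta N$. By the definition of $\beta$, we have $F_h(r_h)\ge q\beta N\ell$. So $D_h(f)\ge0$ gives
\[
\tfrac12\,q\beta N\ell\le\lambda r_hZ_h .
\]
By \eqref{Z}, $Z_h>0$. As $\lambda$ and $\beta$ are not both zero, it follows that $\lambda>0$. Rescale $f$ so that $\lambda=\lambda_n$. Then \eqref{m} and \eqref{Z} give
\begin{equation}\label{lamZ}
\lambda Z_i=(\lambda\alpha+o(1))N\qquad\text{for }i\in\{h,o\},
\end{equation}
and therefore $\beta\le C$. Since $F_h$ is convex and $r_h>\ell$, the inequality $D_h(f)\ge0$ also gives
\begin{equation}\label{upperslope}
F_h(\ell)-F_h(0)\le\lambda\ell Z_h .
\end{equation}

From now on we evaluate the four functions $F_i$ only on $[0,\ell]$. There they depend only on the values of $g$ in the ball of radius $\ell+\rho$. Replace the profile $\phi$ of $g$ by the supremum of its supporting affine functions at interior points of the disc of that radius. This leaves $\phi$ unchanged on the disc and does not increase its Lipschitz constant. Thus $g$ is now globally Lipschitz, and $g/C$ is tame.

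\medskip\noindent\textbf{Step 2.} \emph{The loss is asymptotically homogeneous.}
Pass to a subsequence on which $q$ and $1/\lambda$ converge and $\lambda\alpha\to M$. By the Arzel\`a--Ascoli theorem, we may also assume that $\phi(\ell\,\cdot)/\ell$ converges uniformly on the unit disc to a convex function $\psi\ge0$ with $\psi(0)=0$. In statements about limits, $\alpha,\mu,\xi,\sigma$ take their limiting values.

Let $(i,s)$ be $(h,1)$ or $(o,\frac12)$. The points $s\ell u_i-t$ and $s\ell\,\widehat{t_i-t}$ lie in the ball of radius $\ell+\|t\|$, at distance at most $\|t\|(1+2\sqrt\ell)$ from each other. Using \eqref{ulln}, tameness and $\tau\to0$, we get
\[
\frac{F_i(s\ell)-F_i(0)}{N\ell}\longrightarrow\int\psi(s\omega_\theta)\,d\mu(\theta).
\]
By \eqref{lamZ} and \eqref{upperslope}, $\int\psi(\omega_\theta)\,d\mu\le M$. On the other hand, $D_o(f)\ge0$ gives $F_o(\ell/2)\ge\lambda(\ell/2-r_o)Z_o$, and $F_o(0)=O(N)$. Hence $\int\psi(\omega_\theta/2)\,d\mu\ge M/2$.

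Convexity gives $\psi(\omega_\theta/2)\le\psi(\omega_\theta)/2$, and $\mu$ has full support. So equality holds for every $\theta$, which forces $\psi$ to be linear on each radius of the disc. Thus $\psi$ extends to a positively homogeneous profile. Define $H$ and $k$ as in Lemma \ref{lem:extremal}. We have shown that $\int H\,d\mu=M$.

\medskip\noindent\textbf{Step 3.} \emph{The cost of moving $a$ and $b$.}
Let $(i,z)$ be $(a,1)$ or $(b,-1)$, so that $r_i'=r_i-z\Delta$. Put
\[
\Sigma=\lambda N\tau=\max\{\ell\sqrt N,N^{3/4}\}.
\]
We estimate $D_i(f)$ up to $o(\Delta\Sigma)$. The error in \eqref{ulln} has this size, because it is at most
\[
C\Delta N^{2/3}\lambda^{1/3}\log\ell\le C\Delta\Sigma\max\{N^{-1/12},\ell^{-1/3}\}\log\ell .
\]
In computing $\bar F_i^z$ we may assume $u_i=e_1$. Write $x=r_ie_1-t$ and $x'=r_i'e_1-t$, and let
\[
\Psi(r)=\E\int\phi\bigl(\|re_1-t\|\,\omega_\theta\bigr)\,d\mu(\theta).
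\]
By the definition of $\bar F_i^z$,
\begin{equation}\label{split}
\frac{\bar F_i^z(r_i')-\bar F_i^z(r_i)}N=\Psi(r_i')-\Psi(r_i)
+\alpha\,\E\bigl[g(x',\hat x)-g(x',\hat x')\bigr]
+z\tau\,\E\bigl[\xi(\theta)(g(x',v)-g(x,v))\bigr].
\end{equation}
For fixed $t$, both $x/\ell$ and $x'/\ell$ converge to points $se_1$ with $0<s<1$.

Consider first the last term. Fix $t$, and let $v$ be either a fixed vector or $\hat x$. The functions $g(\ell\,\cdot,v)/\ell$ converge on the unit ball, and the limit is linear on the segment from $0$ to $e_1$. Its slope there is $H(\theta)$, where $\theta$ is the limiting angle. Apply \eqref{usc} at $x'/\ell$ in the direction $-ze_1$, and at $x/\ell$ in the direction $ze_1$. This gives $(g(x',v)-g(x,v))/\Delta\to-zH(\theta)$. The quotient is bounded by $C\Lambda(\|t\|)$, so
\begin{equation}\label{tiltterm}
z\tau\,\E\bigl[\xi(\theta)(g(x',v)-g(x,v))\bigr]=-\tau\Delta\Bigl(\int\xi H\,d\mu+o(1)\Bigr).
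\end{equation}

Next, for fixed $t$ and large $n$, we have $g(x',\hat x')=\phi(\|x'\|,0)$ and $g(x',\hat x)=\phi(y_1,y_2)$, where
\[
y_2=\Delta\|P_{e_1^\perp}t\|/\|x\|,\qquad y_1=\sqrt{\|x'\|^2-y_2^2}=\|x'\|-o(y_2).
\]
Convexity gives $\phi(y_1,y_2)-\phi(y_1,0)\le y_2\,\phi'((y_1,y_2);e_2)$. By \eqref{usc}, this is at most $(k+o(1))y_2$.

To integrate this bound, note that $\|x'\|\|\hat x-\hat x'\|\le C\Delta\|t\|/\ell$ for all $t$. For $\|t\|\le\ell/4$ this holds because the derivative of $r\mapsto\widehat{re_1-t}$ has norm at most $\|t\|/\|re_1-t\|^2$. For $\|t\|>\ell/4$ it holds because the left side is at most $2\Delta$. Hence
\[
|g(x',\hat x)-g(x',\hat x')|\le C\Lambda(\|t\|)\|t\|\Delta/\ell,
\]
and the reverse Fatou lemma yields
\begin{equation}\label{kinkterm}
\E\bigl[g(x',\hat x)-g(x',\hat x')\bigr]\le\frac{(k+o(1))\,\chi\Delta}{(1-2\delta)\ell}.
\end{equation}

Finally, by \eqref{m}, \eqref{Z} and Taylor's formula, the linear term of \eqref{D} is
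\begin{equation}\label{linterm}
\lambda z\Delta Z_i=-\lambda\alpha N\bigl(m(r_i')-m(r_i)\bigr)-\Delta\Sigma\,(c_\xi+o(1)).
\end{equation}
Here the Taylor remainder is at most $CN\Delta^2/\ell^3\le C\Delta N^{3/4}/\ell=o(\Delta\Sigma)$.

\medskip\noindent\textbf{Step 4.} \emph{The contradiction.}
Put $W=\Psi-\lambda\alpha m$. After passing to a further subsequence, let
\[
J=\lim\int\xi\,(H/\lambda-\cos)\,d\mu,\qquad U=\lim\frac{\chi\alpha N}{\ell\Sigma}.
\]
The second sequence is bounded, since $\alpha N/(\ell\Sigma)=\alpha\sqrt N/(\lambda\ell^2)\le\lambda\alpha$. Substituting \eqref{split}--\eqref{linterm} into \eqref{D} gives
\begin{equation}\label{final}
0\le D_i(f)\le N\bigl(W(r_i')-W(r_i)\bigr)+\Delta\Sigma\Bigl(\frac{kU}{1-2\delta}-J+o(1)\Bigr).
\end{equation}

We have $MJ=\int\xi(\alpha H-M\cos)\,d\mu$. By Lemma \ref{lem:extremal}, $MJ\ge\sigma k$, and $J>0$ if $\psi\ne0$. If $\psi=0$, then $J=c_\xi>0$. By \eqref{hyp}, $MU\le\sqrt{1-\eps}\,\sigma$. Therefore
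\[
kU\le\frac{MJU}{\sigma}\le\sqrt{1-\eps}\,J<(1-2\delta)J .
\]
So \eqref{final} forces $W(r_i')>W(r_i)$ for both $i=a$ and $i=b$.

Since $r_b<r_b'<r_a'<r_a$, the derivative $W'$ is positive at one point and negative at a later point. But $W(r)=\E\,w(\|re_1-t\|)$ for the convex Lipschitz function $w(y)=\int\phi(y\omega_\theta)\,d\mu-\lambda\alpha y$. This contradicts Lemma \ref{lem:smooth}. \qed

\subsection{Planted vertices occur in the random model}

To find the four vertices, we use the standard combination of a change of measure and a truncated second moment. In this subsection and the next, $z$ is fixed, and $s_n\ge1$ satisfies
\begin{equation}\label{budget}
\limsup s_n^2/\ell^2+z^2<2 .
\end{equation}
We assume that $np/\log n\to\infty$. We also assume that either $q\ge q_0$, or $z=0$ and $q\ge1/\ell$. The second alternative is for Section \ref{sec:adv}.

Put $\xi_{ij}=\xi(\theta_{ij})$ for $ij\in E$ and $\xi_{ij}=0$ otherwise. These variables are i.i.d.\ over unordered pairs and independent of $T$. They have mean $0$ and variance $p$. Define
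\[
L_i=\frac{\mathbf 1\{i\text{ is at radius }s_n\}}{\P(i\text{ is at radius }s_n)}\prod_{j\ne i}(1+z\tau\xi_{ij}),
\]
and let $\Q$ be the law with density $L_1$ with respect to the random model.

Under $\Q$, given $t_1$, the data $(t_j,\mathbf 1\{j\sim1\},v_{1j})$ are i.i.d.\ over $j\geq2$. Each $t_j$ is still Gaussian, and the edge is present with probability $p$, independently of $t_j$. Only the law of $v_{1j}$ changes, by the factor $1+z\tau\xi(\theta_{1j})$.

\begin{lemma}\label{lem:plant}
Suppose that vertex $1$ has a certain property, defined without reference to the labels, with $\Q$-probability tending to $1$. Then in the random model, with high probability, some vertex at radius $s_n$ has that property.
\end{lemma}

\begin{proof}
A vertex is at radius $s_n$ with probability at least $ce^{-(s_n+1)^2/2}$. Under $\Q$, the sum $\sum_j\log(1+z\tau\xi_{1j})$ has mean $(z^2/2+o(1))\ell^2$ and variance $O(\ell^2)$. By \eqref{budget}, there is a fixed $\eta>0$ with $\Q(L_1\le n^{1-\eta})\to1$.

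Let $Y_i=L_i$ if $i$ has the property and $L_i\le n^{1-\eta}$, and let $Y_i=0$ otherwise. Then $\E Y_i\to1$ and $\E Y_i^2\le n^{1-\eta}$. For $i\ne j$, the products $L_i$ and $L_j$ have only one factor in common, so
\[
\E Y_iY_j\le\E L_iL_j=1+z^2\tau^2p=1+o(1).
\]
Hence $\P(\sum_iY_i>0)\ge(\E\sum_iY_i)^2/\E(\sum_iY_i)^2\to1$.
\end{proof}

\subsection{Properties of a planted vertex}

\begin{lemma}\label{lem:sentinel}
With $\Q$-probability tending to $1$, vertex $1$ is ordinary. If $s_n=1.4\ell$, it is also a sentinel.
\end{lemma}

\begin{proof}
The degree is binomial with mean $N\to\infty$, and the neighbors have i.i.d.\ Gaussian locations. So the bounds on the degree and on $\sum_{j\sim1}r_j\Lambda(r_j)$ follow from the law of large numbers. The expected number of neighbors with $r_j>\rho$ is at most $CN\rho^de^{-\rho^2/2}=o(1)$.

Now let $s_n=1.4\ell$, and divide $[0,\pi]$ into $100$ equal arcs. Let $y$ be $0$ or an integer in $[1,\rho-0.38\ell+1]$. For each arc, count the bad edges $1j$ with $\theta_{1j}$ in that arc and $\ip{t_j}{-u_1}\ge y$. The count is binomial, with mean at least
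\[
c\,qNe^{-y^2/2}/(1+y),\qquad c=c(d).
\]
For $y=0$ this tends to infinity. For $y\ge1$ we have $y\le\sqrt{2\log N}-0.36\ell$, so it is at least $n^{0.05}$. By Chebyshev's inequality and a union bound, all these counts are at least half their means with $\Q$-probability tending to $1$. Each counted edge has length at least $1.4\ell+y$.

Let $g$ be reduced, with profile $\phi$. Put $r=1.39\ell+y$, and let $V$ be the maximum of $\phi$ on the disc of radius $r$. It is attained at some $r\omega_\theta$ with $\theta\in[0,\pi]$. We claim that $\phi\ge V$ on the half-plane $\{\ip{\cdot}{\omega_\theta}>r\}$. Indeed, for each point of that half-plane, $r\omega_\theta$ lies strictly between it and some point of the disc, so the claim follows from convexity.

For each edge counted in the arc containing $\theta$, the point $\|t_{1j}\|\omega_{\theta_{1j}}$ lies in this half-plane, because $(1.4\ell+y)\cos(\pi/100)>r$. Summing $g$ over these edges gives
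\[
V\le C\beta\ell(1+y)e^{y^2/2}.
\]

Given $0\le s\le\rho$, take $y=\lceil(s-0.38\ell)_+\rceil$. Since $\rho\le1.43\ell$, we have $y\le0.75s$, and so $V\le C\beta\ell\Lambda(s)$. Also $r\ge\ell+s+\ell/100$. A convex function with values in $[0,V]$ on the disc of radius $r$ is therefore $100V/\ell$-Lipschitz on the disc of radius $\ell+s$. All constants here depend only on $d$.
\end{proof}

The next proof uses a theorem of Bronshtein \cite{Br}: for $0<\eta\le1$, the convex $1$-Lipschitz functions on the unit disc that vanish at $0$ can be covered by $e^{C/\eta}$ balls of radius $\eta$ in the supremum norm. The theorem is usually stated for a square, to which such functions extend.

\begin{lemma}\label{lem:tilted}
Let $r\ne r'$ in $[0,\ell]$ be functions of $t_1$. With $\Q$-probability tending to $1$, vertex $1$ is $z$-tilted on $(r,r')$.
\end{lemma}

\begin{proof}
Condition on $t_1$. Given $t_j$ and $j\sim1$, the law of $v_{1j}$ is symmetric about $\hat t_{1j}$, and its mean is $(\alpha-z\tau c_\xi)\hat t_{1j}$. So $Z_1$ has the mean appearing in \eqref{Z}, and its variance is at most $N$. Chebyshev's inequality gives \eqref{Z}.

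The mean of $F_1$ is $\bar F_1^z$. Put $D=|r-r'|$, and split the sum $F_1(r')-F_1(r)$ according to the shells $s-1\le r_j<s$, for $s=1,2,\dots$. The expected number of neighbors in shell $s$ is
\[
N_s\le CNs^de^{-(s-1)^2/2}.
\]
For tame $g$, each of them contributes at most $\Lambda(s)D$ in absolute value. Let $\mathcal E_s$ be the expected supremum, over tame $g$, of the deviation of this part of the sum from its mean. Put $w=(\ell+s)/D\ge1$.

For $0<\eta\le1$, the tame profiles on the disc of radius $\ell+s$ have an $\eta\Lambda(s)D$-net of size $e^{Cw/\eta}$, which we may take to consist of tame profiles. Applying Bernstein's inequality to each member of the net gives
\[
\mathcal E_s\le C\Lambda(s)D\bigl(\eta N_s+\sqrt{N_sw/\eta}+w/\eta\bigr).
\]
If $w\le N_s$, choose $\eta=(w/N_s)^{1/3}$. Otherwise use the trivial bound $\mathcal E_s\le2\Lambda(s)DN_s$. In both cases,
\[
\mathcal E_s\le C\Lambda(s)Dw^{1/3}N_s^{2/3}.
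\]
Since $0.3<1/3$, these bounds sum to at most $C(ND)^{2/3}\ell^{1/3}$. Markov's inequality gives \eqref{ulln}, and the vertex is ordinary by Lemma \ref{lem:sentinel}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

For the four vertices of Theorem \ref{thm:det}, the left side of \eqref{budget} equals $1.97$, $0$, $(1-\delta)^2+1$ and $(1-2\delta)^2+1$. Each value is below $2$. By Lemmas \ref{lem:plant}--\ref{lem:tilted}, all four vertices exist with high probability. They are distinct because their radii differ. Theorem \ref{thm:det} and Lemma \ref{lem:mix} now give both conclusions. \qed

\section{Proof that ShapeFit attains the bound}\label{sec:upper}

We again begin with deterministic conditions. The points near the origin form a rigid core, and each remaining point is held in place by its good edges into the core.

\subsection{Deterministic recovery theorem}

Let $P_{ij}=P_{t_{ij}^\perp}$ and $\eta_{ij}(X)=\|P_{ij}(x_i-x_j)\|$. Call two configurations \emph{equivalent} if their difference has the form $(st_i+y)_{i\in[n]}$, with $s\in\R$ and $y\in\R^d$. Equivalent configurations have the same $\eta_{ij}$.

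Let $w_{ij}$ be the unit vector in the direction of $P_{v_{ij}^\perp}t_{ij}$, or $0$ if that vector vanishes. When $L(T)>0$, put
\[
\lambda=R(T)/L(T),\qquad g_i=\sum_{j\sim i}(w_{ij}-\lambda v_{ij}).
\]

\begin{theorem}\label{thm:detupper}
Suppose that $L(T)>0$, and that a set $B\subseteq[n]$ and a number $K$ satisfy the following conditions.
\begin{enumerate}
\item Every configuration is equivalent to some $X$ with $\sum_{ij\in E_g,\ i,j\in B}\eta_{ij}(X)\ge K\sum_{j\in B}\|x_j\|$.
\item For each $j\in B$, we have $\|g_j\|+|\{i\notin B:ij\in E_g\}|<K$.
\item For each $i\notin B$ and $y\ne0$, we have $\sum_{j\in B:\,ij\in E_g}\|P_{ij}y\|>|\ip{g_i}{y}|$.
\end{enumerate}
Then the centered copy of $T/L(T)$ is the unique minimizer of \eqref{shapefit}.
\end{theorem}

\begin{proof}
Using $\|P_{v_{ij}^\perp}x\|\ge\ip{w_{ij}}x$ on the bad edges, we get
\[
R(X)-\lambda L(X)\ge\sum_{ij\in E_g}\eta_{ij}(X)+\sum_i\ip{g_i}{x_i}.
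\]
We have $\sum_ig_i=0$ and $\sum_i\ip{g_i}{t_i}=R(T)-\lambda L(T)=0$. So the right side depends only on the equivalence class of $X$, and we may evaluate it at the representative from Condition 1.

For good edges with $i\notin B$ and $j\in B$, use $\eta_{ij}\ge\|P_{ij}x_i\|-\|x_j\|$. Conditions 1--3 then show that the right side is positive unless the representative is $0$. Thus every feasible $X$ has $R(X)>\lambda$, except for the centered copy of $T/L(T)$, whose value is $\lambda$.
\end{proof}

\subsection{Properties of the random model}

Assume the hypotheses of Theorem \ref{thm:upper}, and let $B=\{j:r_j\le\sqrt\ell\}$. The hypotheses give
\begin{equation}\label{hyp2}
\sigma\ell^2\le\bigl((1+\eps)^{-1/2}+o(1)\bigr)\chi\alpha^2\sqrt N,\qquad \alpha N\ge c\ell^4 .
\end{equation}
We will use the identity
\begin{equation}\label{area}
\|P_{ij}y\|\,\|t_{ij}\|=\|y\|\dist(t_j,t_i+\R y),\qquad y\ne0,
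\end{equation}
both sides of which are the area of the parallelogram spanned by $y$ and $t_{ij}$.

The first lemma propagates rotations through triangles and tetrahedra, an idea from \cite{HLV}. We do this in the complete graph and only afterwards pass to the good edges.

\begin{lemma}\label{lem:core}
With high probability, Condition 1 holds with $K=c\,\alpha N/\sqrt\ell$.
\end{lemma}

\begin{proof}
With high probability, each of the balls of radius $1/100$ about $0$, $e_1$ and $e_2$ contains at least $cn$ points. Choose $t_a,t_b,t_e$, one from each ball. Every line is at distance at least an absolute constant from one of these three points.

Pass to an equivalent configuration with $x_a=0$ and $x_b\perp t_{ab}$, so that $\|x_b\|=\eta_{ab}$. By \eqref{area} with $i=e$,
\[
\|x_e\|\le C(\|P_{ea}x_e\|+\|P_{eb}x_e\|)\le C(\eta_{ab}+\eta_{ae}+\eta_{be}).
\]
For every other $i\in B$, the same identity gives
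\[
\|x_i\|\le C\sqrt\ell\sum_{j\in\{a,b,e\}}(\eta_{ij}+\|x_j\|).
\]
Sum over $i$, and choose the triple for which the resulting bound is smallest. By averaging over triples, this gives an equivalent $X$ with
\begin{equation}\label{complete}
\sum_{j\in B}\|x_j\|\le\frac{C\sqrt\ell}{n}\sum_{\{i,j\}\subseteq B}\eta_{ij}(X).
\end{equation}

Given $T$, each pair lies in $E_g$ independently with probability $p\alpha$. Let
\[
\Xi=\sup\Bigl\{\sum_{\{i,j\}\subseteq B}\bigl(p\alpha-\mathbf 1\{ij\in E_g\}\bigr)\eta_{ij}(X)\ :\ \sum_{j\in B}\|x_j\|\le1\Bigr\}.
\]
Maurer's contraction inequality \cite{Ma} states that, for $1$-Lipschitz functions $\varphi_k:\R^d\to\R$ and any bounded family of tuples $(y_k)$,
\[
\E\sup\sum_k\epsilon_k\varphi_k(y_k)\le\sqrt2\,\E\sup\sum_k\ip{\boldsymbol\epsilon_k}{y_k}.
\]
Here the $\epsilon_k$ and the coordinates of the $\boldsymbol\epsilon_k$ are independent uniform signs. We apply symmetrization, then this inequality with $\varphi_{ij}=\|P_{ij}\,\cdot\|$, and then Bernstein's inequality. With $\boldsymbol\epsilon_{ji}=-\boldsymbol\epsilon_{ij}$, this gives
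\[
\E\,\Xi\le C\,\E\max_{i\in B}\Bigl\|\sum_{j\in B:\,ij\in E_g}\boldsymbol\epsilon_{ij}\Bigr\|
\le C\ell\sqrt{\alpha N}\le C\alpha N/\ell .
\]
So $\Xi\le\alpha N\ell^{-3/4}$ with high probability. Combining this with \eqref{complete} proves the lemma.
\end{proof}

\begin{lemma}\label{lem:far}
Fix $\eta\in(0,1)$. With high probability, for all $i\notin B$ and all $y\in\R^d$,
\[
\sum_{j\in B:\,ij\in E_g}\|P_{ij}y\|\ge(1-\eta)\,\alpha N\max\bigl\{\chi\|y\|/r_i,\ \|P_{u_i^\perp}y\|\bigr\}.
\]
\end{lemma}

\begin{proof}
Fix a small $\eta'>0$, and let $\mathcal L$ be a line with direction $y\neq0$. By the triangle inequality, the average of $\dist(t,\mathcal L)$ and $\dist(-t,\mathcal L)$ is at least $\max\{\|P_{y^\perp}t\|,\dist(0,\mathcal L)\}$. So there is a constant $M$ such that, for every line,
\[
\E\bigl[\dist(t,\mathcal L)\,\mathbf 1\{\|t\|\le M\}\bigr]\ge(1-\eta')\max\{\chi,\dist(0,\mathcal L)\}.
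\]
Partition the ball of radius $M$ into finitely many cells of positive measure and diameter at most $\eta'\chi$. Since $\alpha N/\log n\to\infty$, Chernoff's inequality shows that, with high probability, every vertex has at least $1-\eta'$ times the expected number of good neighbors in every cell. On that event, for all $i$ and $\mathcal L$,
\[
\sum_{j:\,ij\in E_g,\ r_j\le M}\dist(t_j,\mathcal L)\ge(1-3\eta')\,\alpha N\max\{\chi,\dist(0,\mathcal L)\}.
\]
Take $\mathcal L=t_i+\R y$, for which $\dist(0,\mathcal L)=r_i\|P_{u_i^\perp}y\|/\|y\|$. Now apply \eqref{area}, using $\|t_{ij}\|\le r_i+M=(1+o(1))r_i$.
\end{proof}

\begin{lemma}\label{lem:force}
Fix $\eta\in(0,1)$. With high probability, $L(T)>0$, all vertices satisfy $\|g_i\|\le C\alpha N/\ell$, and all $i\notin B$ satisfy
\[
|\ip{g_i}{u_i}|\le\frac{1+2\eta}{\sqrt{1+\eps}}\cdot\frac{\chi\alpha N}{r_i}.
\]
\end{lemma}

\begin{proof}
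Let $\zeta_{ij}=\alpha w_{ij}-\kappa qv_{ij}$ for $ij\in E$, and $\zeta_{ij}=0$ otherwise. Then $\|\zeta_{ij}\|\le1$, and $\ip{\zeta_{ij}}{\hat t_{ij}}=\sigma\xi(\theta_{ij})$ on edges. Given $T$, these vectors are independent over unordered pairs. They are centered, by symmetry about $\hat t_{ij}$ and because $\int\xi\,d\mu=0$. Put $S_i=\sum_j\zeta_{ij}$ and $\lambda_0=\kappa q/\alpha$, so that
\[
g_i=S_i/\alpha-(\lambda-\lambda_0)\sum_{j\sim i}v_{ij}.
\]

We first bound the second term. With high probability over $T$, the conditional mean of $L(T)$ is at least $c\alpha nN$, and both $L(T)$ and $\sum_{i<j}\ip{\zeta_{ij}}{t_{ij}}$ have conditional variance at most $CnN$. The latter sum equals $\alpha(R(T)-\lambda_0L(T))$. By Chebyshev's inequality and \eqref{hyp2}, with high probability $L(T)\ge c\alpha nN$ and
\[
|\lambda-\lambda_0|\le\frac{C\ell}{\alpha^2\sqrt{nN}}\le\frac{C}{\ell\sqrt n}.
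\]
Also with high probability, all degrees are at most $2N$ and all $r_i\le2\ell$. Hence $\|g_i-S_i/\alpha\|\le C\sqrt N/\ell=o(\alpha N/\ell)$, which is negligible in both claims.

Bernstein's inequality gives $\max_i\|S_i\|\le C\ell\sqrt N$ with high probability. With \eqref{hyp2}, this proves the bound on $\|g_i\|$.

For the radial component, condition on $t_i$, with $r_i>\sqrt\ell$. The $\zeta_{ij}$ are then i.i.d.\ over $j$. Since $\|u_i-\hat t_{ij}\|\le2r_j/r_i$, we have $\E\ip{\zeta_{ij}}{u_i}^2\le p(\sigma+o(1))^2$. By Bernstein's inequality, $Y_i=\ip{S_i}{u_i}/(\sigma\sqrt N)$ satisfies
\[
\P(|Y_i|>y\mid t_i)\le2e^{-(1-\eta/4)y^2/2},\qquad 0\le y\le2\ell .
\]
It follows that
\[
\P\bigl(i\notin B,\ r_i^2+Y_i^2>2(1+\eta)\ell^2\bigr)
\le2n^{-(1-\eta/4)(1+\eta)}\,\E\,e^{(1-\eta/4)r_i^2/2}=o(1/n).
\]
So with high probability $r_i|Y_i|\le(1+\eta)\ell^2$ for all $i\notin B$. Together with \eqref{hyp2}, this gives the last claim.
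\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

We check the conditions of Theorem \ref{thm:detupper} with $K=c\,\alpha N/\sqrt\ell$. Lemma \ref{lem:force} gives $L(T)>0$, and Lemma \ref{lem:core} gives Condition 1.

The number of good neighbors of a given vertex that lie outside $B$ is binomial, with mean at most $\alpha Ne^{-\ell/3}$. Since $\alpha N/\ell\ge c\ell^3$, with high probability all these numbers are at most $\alpha N/\ell$. Lemma \ref{lem:force} then gives Condition 2.

Finally,
\[
|\ip{g_i}y|\le|\ip{g_i}{u_i}|\,\|y\|+\|g_i\|\,\|P_{u_i^\perp}y\|.
\]
So Condition 3 follows from Lemmas \ref{lem:far} and \ref{lem:force}, once $\eta$ is so small that $(1+2\eta)/\sqrt{1+\eps}<1-\eta$. \qed

\section{Proof of the lower bound for adversarial corruptions}\label{sec:adv}

Here two moves suffice. A vertex with some bad edges moves inward, and a vertex with good edges moves outward. In this section, constants $C$ depend only on $d$.

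\begin{proof}[Proof of Theorem \ref{thm:adv}]
Let $A\ge1$ be a constant to be chosen, and sample corruptions from the random model with $q=A/\ell$. Apply Lemmas \ref{lem:plant} and \ref{lem:sentinel} with $z=0$. With high probability, there is an ordinary vertex $o$ at radius $\ell/2$. There is also a sentinel $h$ at radius $1.4\ell$ that has at most $2qN$ bad edges and satisfies
\begin{equation}\label{badsum}
\Bigl|\sum_{j:\,hj\in E_b}\ip{u_h}{v_{hj}}\Bigr|\le N/\ell .
\end{equation}
Indeed, the last two properties hold for the planted vertex by Chebyshev's inequality, since $N/\ell\to\infty$.

Now restore the true direction on every edge not incident to $h$. This preserves all the properties just listed, and leaves at most $2A\,np/\ell$ corruptions. Give both vertices the target radius $\ell$. By Lemma \ref{lem:mix}, it suffices to show that $D_o(f)\ge0$ and $D_h(f)\ge0$ imply $\lambda=\beta=0$.

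Write $f$ as in \eqref{decomp}, and let $\phi$ be the profile of $g$. Let $s$ be the left derivative of $\phi(\cdot,0)$ at $\ell$, so that $0\le s\le C_0\beta$. For $i\in\{o,h\}$ and $j\sim i$, write $x=t_{ij}$, $x'=\ell u_i-t_j$ and $v=v_{ij}$.

If the edge is good, then $\|u_i-v\|\le4r_j/\ell$ and $\|x'-\ell v\|\le5r_j$. Hence
\[
g(x',v)\le\phi(\ell,0)+C\beta r_j\Lambda(r_j),\qquad
g(x,v)=\phi(\|x\|,0)\ge\phi(\ell,0)+s(r_i-r_j-\ell).
\]
Also, $\ip{x'-x}v$ is within $4r_j$ of $\ell-r_i$. Therefore
\begin{equation}\label{goodedge}
f(x',v)-f(x,v)\le(s-\lambda)(\ell-r_i)+C(\beta+|\lambda|)\,r_j\Lambda(r_j).
\end{equation}
If $r_j\ge\ell$, then \eqref{goodedge} holds whatever $v$ is, because $g(x',v)\le2C_0\beta r_j\Lambda(r_j)$ and $g(x,v)\ge0$. So it holds for every edge at $o$, including a possibly bad edge to $h$.

For a bad edge at $h$, the vector $x'$ is within $r_j$ of $(\ell/r_h)x$, and $\ell/r_h<3/4$. Since $g$ is reduced,
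\[
g(x',v)\le\tfrac34\,g(x,v)+C\beta r_j\Lambda(r_j).
\]
The sum of $g(x,v)$ over these edges is $qN\ell\beta=AN\beta$. Summing over all edges and using \eqref{badsum}, we obtain
\begin{align*}
D_o(f)&\le n_o(\ell-r_o)(s-\lambda)+CN(\beta+|\lambda|),\\
D_h(f)&\le-n_h(r_h-\ell)(s-\lambda)+CN(\beta+|\lambda|)-\tfrac14AN\beta .
\end{align*}
Here $n_o$ is the degree of $o$ and $n_h$ is the number of good edges at $h$. Both lie in $[N/4,2N]$.

If both left sides are nonnegative, then $|s-\lambda|\le C(\beta+|\lambda|)/\ell$. Since $0\le s\le C_0\beta$, this gives $|\lambda|\le C\beta$. The second inequality then becomes
\[
0\le(C-A/4)N\beta,
\]
with $C$ independent of $A$. Choosing $A>4C$ forces $\beta=0$, and hence $\lambda=0$.
\end{proof}

\end{document}
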